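# Clipping in Private Off-Policy Evaluation: False Solutions and Sharp Step-Size Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Private reinforcement learning methods limit each person's influence by clipping the gradient computed from that person's trajectory. However, the convergence guarantee for GPOPE, the private version of GTD2, assumes that the clip never acts. We analyze the algorithm without this assumption. Clipping can create false solutions, even in a two-state problem with no rewards, and raising the clipping bound only moves them further from the true one. The privacy noise carries the algorithm past them if the step sizes decay slowly enough. For step sizes proportional to $i^{-\alpha}$ and data that can be fitted exactly, $\alpha\le 3/4$ suffices for generic data and, with a projection, $\alpha\le 1/2$ suffices for all data. Both thresholds are sharp. For data that cannot be fitted exactly, no exponent suffices, but logarithmically decaying steps with projection and averaging do, once the clipping bound exceeds the residual by a suitable factor.

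## 1 Introduction

Off-policy evaluation is often run on records of individual people, such as treatment histories. To keep a released value function from exposing any one record, Xie, Thomas and Miklau [2019] proposed *gradient perturbed off-policy evaluation* (GPOPE). Each iteration computes the GTD2 gradient [Sutton et al., 2009] of one trajectory, clips it to norm $h$, and adds Gaussian noise proportional to $h$. Their privacy guarantee holds for every $h$. Their convergence analysis assumes that nothing is ever clipped.

That assumption is expensive. The gradient grows with the distance to the solution, so $h$, and with it the noise, must scale with the initial error. One would rather choose $h$ on the scale of the temporal-difference errors *at the solution*, which can be far smaller. Does GPOPE then still find the solution?

We answer this question in two parts. First, the clipped update can have additional equilibria, which we call *ghosts*, at a distance from the solution proportional to $h$. For discounted, complete episodes, ghosts require all three members of the "deadly triad" [Sutton and Barto, 2018]: bootstrapping, off-policy data and function approximation. This is the combination that GTD2 was designed to handle. For generic data, the most distant ghost bounds the limiting error.

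Second, we determine which step sizes $\beta_i$ let the privacy noise push the algorithm past the ghosts. In the table, *consistent* means that one weight vector solves the equations of every trajectory. In that case $h$ may be arbitrarily small.

| Data | Step sizes that reach the solution | What can fail |
|---|---|---|
| Consistent, generic | $\eta i^{-\alpha}$ with $\alpha\le 3/4$ | every $\alpha>3/4$ |
| Consistent, arbitrary | $\eta i^{-\alpha}$ with $\alpha\le 1/2$, with projection | every $\alpha>1/2$ |
| Arbitrary, residual small relative to $h$ | $\eta/\log(i+1)$, with projection and averaging | every $\alpha>0$ |

In particular, the $1/i$ schedule analyzed by Xie et al. can converge to the wrong answer.

Earlier analyses of private temporal-difference and saddle-point methods calibrate the noise to a global gradient bound [Zhao et al., 2022; Bassily et al., 2023]. Gorbunov et al. [2022] analyze clipped descent-ascent with a clipping level proportional to the initial distance. Fixed clipping levels have been studied for minimization [Chen et al., 2020; Koloskova et al., 2023; Vatan Khah et al., 2025]. There it is known that clipped gradients can cancel away from the optimum, and that under uniformly bounded gradient variance the bias falls as $h$ grows. The variance of GTD2 is not uniformly bounded, and its limiting error can rise with $h$.

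The exponent $3/4$ is the case $k=2$ of the threshold $\frac12+\frac1{2k}$ that Karatapanis [2018] found for scalar recursions with drift $|x|^k$, following Pemantle [1991]. What is new here is that clipping forces this degeneracy in every dimension, together with a global analysis of the resulting non-gradient recursion. We also borrow the cross term in our Lyapunov functions from hypocoercivity [Villani, 2009], logarithmic cooling from simulated annealing [Gelfand and Mitter, 1991], and averaging from Polyak and Juditsky [1992].

Sections 2 and 3 give background. Section 4 presents the algorithm and its ghosts. Section 5 bounds the limiting error, and Section 6 gives the step-size thresholds. Section 7 is a case study that shows sharpness, and Section 8 concludes. All proofs are in the appendix.

## 2 Background: Off-Policy Evaluation

We approximate the value function of a target policy $\pi$ by $\theta^\top\phi(s)$, where $\phi(s)\in\mathbb R^n$ and terminal states have feature zero. The data come from a behavior policy $\pi_b$, and the discount is $\gamma\in[0,1]$. For a trajectory $j$ with $\tau$ transitions, write $\phi_t=\phi(S_t)$ and $\rho_t=\pi(S_t,A_t)/\pi_b(S_t,A_t)$, and set

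$$A_j=\frac1\tau\sum_{t=0}^{\tau-1}\rho_t\phi_t(\phi_t-\gamma\phi_{t+1})^\top,\qquad b_j=\frac1\tau\sum_{t=0}^{\tau-1}\rho_t\phi_tR_t,\qquad C_j=\frac1\tau\sum_{t=0}^{\tau-1}\phi_t\phi_t^\top .$$

A *data law* is a finite list of trajectories with probabilities $p_j>0$. It may be the uniform law on a data set, or the law of the trajectories of $\pi_b$. Let $A,b,C$ be the averages of $A_j,b_j,C_j$. We assume throughout that $A$ is invertible. Since $C_jw=0$ implies $A_j^\top w=0$, the matrix $C$ is then positive definite. The goal is to find $\theta^*=A^{-1}b$.

GTD2 is a stochastic descent-ascent method [Liu et al., 2015] on $z=(\theta,w)\in\mathbb R^{2n}$. Its solution is $z^*=(\theta^*,0)$, and its gradient on trajectory $j$ is

$$B_j(z)=Q_jz-(0,b_j),\qquad Q_j=\begin{pmatrix}0&-A_j^\top\\ A_j&C_j\end{pmatrix}.$$

Every eigenvalue of $Q=\sum_jp_jQ_j$ has positive real part [Sutton et al., 2009].

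Let $e_j=b_j-A_j\theta^*$, which lies in the range of $C_j$. We define the *residual* $\nu$ by

$$\nu^2=\max_j\; e_j^\top C_j^{+}e_j ,$$

where $C_j^+$ is the pseudoinverse. Thus $\nu^2$ is the largest mean squared projected Bellman error of $\theta^*$ on a single trajectory. The law is *consistent* if $\nu=0$. This holds when rewards are zero, as in the classical off-policy counterexamples. It also holds when the environment and $\pi$ are deterministic and the value function is representable.

## 3 Background: Differential Privacy

**Definition 1 (Differential privacy).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if $\Pr(\mathcal M(d)\in S)\le e^\varepsilon\Pr(\mathcal M(d')\in S)+\delta$ for all events $S$ and all data sets $d,d'$ that differ in one trajectory.

Let $\operatorname{clip}_h(x)=x/\max(1,\|x\|/h)$. GPOPE releases clipped gradients with Gaussian noise of standard deviation $\sigma h$. We hold $\sigma$ fixed and let the number $N$ of iterations grow. This is the relevant regime in two settings.

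- If each iteration uses a new person's trajectory and $\varepsilon<1$, any $\sigma>2\sqrt{2\log(1.25/\delta)}/\varepsilon$ makes the entire run $(\varepsilon,\delta)$-private [Dwork and Roth, 2014, Theorem 3.22].
- If trajectories are resampled from a data set of size $m$, Xie et al. take $\sigma$ of order $\sqrt{N\log(1/\delta)}/(m\varepsilon)$. This is constant at their recommended run length $N\asymp m^2$.

## 4 The Clipped Algorithm and Its Ghosts

Starting from a fixed point at an index $i_0\ge1$, GPOPE draws $j_i\sim p$ and $\zeta_i\sim\mathcal N(0,I_{2n})$ independently and sets

$$z_{i+1}=z_i-\beta_i\big(\operatorname{clip}_h(B_{j_i}(z_i))+\sigma h\,\zeta_i\big).$$

A *power schedule* is $\beta_i=\eta i^{-\alpha}$ with $\eta>0$ and $\alpha\in(0,1]$. We say that GPOPE *succeeds* if $z_i\to z^*$ almost surely from every starting point. We write $\bar z_N$ for the average of the iterates up to time $N$.

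*Projected* GPOPE also projects each iterate onto the ball $\{\|z\|\le\bar R\}$, where $\bar R\ge\|z^*\|+h$ is a public bound. Projection and averaging cost no privacy.

Define

$$\psi(u)=\sum_jp_j\operatorname{clip}_1(A_ju),\qquad F_0(\xi)=\sum_jp_j\operatorname{clip}_1(Q_j\xi),\qquad \xi=(u,w).$$

For a consistent law, the mean clipped gradient at $z^*+h\xi$ is $hF_0(\xi)$. Because $\xi^\top Q_j\xi=w^\top C_jw$, we have $\xi^\top F_0(\xi)\ge0$, with equality exactly when $w=0$. Also $F_0(u,0)=(0,\psi(u))$. So the equilibria are the points $(\theta^*+hu,0)$ with $\psi(u)=0$.

**Definition 2 (Ghost).** A *ghost* is a vector $u\ne0$ with $\psi(u)=0$. It is *regular* if $\|A_ju\|\ne1$ for all $j$ and the Jacobian $\psi'(u)$ is invertible. A regular ghost is *attracting* if $F_0'(u,0)$ has $2n-1$ eigenvalues with positive real part. The *ghost radius* is $r_*=\sup\{\|u\|:\psi(u)=0\}$.

One eigenvalue at a regular ghost $\xi_0=(u,0)$ is always zero. Indeed, $\xi^\top F_0(\xi)$ is minimized at $\xi_0$, and differentiating gives

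$$\xi_0^\top F_0'(\xi_0)=0.\tag{1}$$

**Definition 3 (Confining law).** A law is *confining* if there is a continuous map $G$ from the unit sphere of $\mathbb R^n$ to $\mathbb R^n$ with $\liminf_{\|u\|\to\infty}G(u/\|u\|)^\top\psi(u)>0$.

A confining law has $r_*<\infty$. Neither definition involves $h$ or the rewards.

**Lemma 1.** *A law is confining and has no ghost in each of these cases: (i) $\gamma=0$; (ii) $\pi=\pi_b$ and every trajectory ends in a terminal state; (iii) the features are tabular and $\gamma<1$.*

**Lemma 2.** *Fix $n$ and the number of trajectories. For Lebesgue-almost all probabilities $p_j$ and matrices $A_j$, the law is confining and all of its ghosts are regular.*

Ghosts are not themselves exceptional. Section 7 gives attracting ghosts in every dimension that persist under perturbation of the data.

## 5 Stability Analysis

Our first theorem shows that the clipped algorithm does not diverge on a confining law, and bounds its limiting error.

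**Theorem 1.** *Let the law be confining and let $\kappa>0$. There is $K_0$, depending only on $\kappa$ and $(p_j,A_j,C_j)_j$, such that for all $h\ge K_0\nu$, all $\sigma\ge0$, every power schedule and every starting point,*

$$\limsup_{i\to\infty}\|z_i-z^*\|\le(r_*+\kappa)\,h\qquad\text{almost surely.}$$

*If there is no ghost, $K_0$ can be chosen so that GPOPE succeeds.*

The constant $r_*$ cannot be improved, by Theorem 5(c). In the proof, the squared distance to $z^*$ decreases only while $w$ is away from zero. We add a cross term that decreases when $w$ is small and $\psi$ is not.

## 6 Utility Analysis

We first consider consistent laws with regular ghosts.

**Theorem 2.** *Suppose the law is consistent and all of its ghosts are regular. Let $h,\eta>0$ be arbitrary and let $\alpha\in(1/2,1]$.*

*(a) If $\sigma>0$ and $\alpha\le3/4$, GPOPE succeeds.*

*(b) If $\sigma>0$, $\alpha>3/4$ and $u$ is an attracting ghost, then from every starting point $z_i\to(\theta^*+hu,0)$ with positive probability.*

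*(c) If $\sigma=0$, $\alpha>2/3$ and $u$ is an attracting ghost, then from a nonempty open set of starting points $z_i\to(\theta^*+hu,0)$ with probability tending to one as $i_0\to\infty$.*

For $2/3<\alpha\le3/4$, therefore, any positive amount of privacy noise makes the algorithm succeed, while the same algorithm without that noise can fail.

In outline, (1) makes the inward drift near a ghost quadratic in the distance to it. The gap that remains at step $i$ is then of order $i^{\alpha-1}$, for $\alpha<1$. All future privacy noise has total size $i^{1/2-\alpha}$, and the two balance at $\alpha=3/4$. Sampling noise is less helpful, because at a ghost it is orthogonal to the direction of $z^*$.

Next we drop regularity, so that ghosts may fill whole regions. The remedy is to violate the usual requirement $\sum_i\beta_i^2<\infty$.

**Theorem 3.** *Suppose the law is consistent, $h,\eta,\sigma>0$ and $\alpha\le1/2$. Almost surely, either $z_i\to z^*$ or $\|z_i\|\to\infty$. GPOPE succeeds if the law is confining, and projected GPOPE always succeeds.*

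Slow schedules reduce the accuracy of the last iterate, and averaging recovers it.

**Corollary 1.** *Suppose the law is consistent, $\sigma>0$, and GPOPE, projected or not, succeeds with $\alpha<1$. Then $\|\theta_N-\theta^*\|^2$ is of exact order $N^{-\alpha}$ in probability, and*

$$\sqrt N(\bar z_N-z^*)\Rightarrow\mathcal N\big(0,\ \sigma^2h^2Q^{-1}Q^{-\top}\big).$$

Consider data sets of size $m$ with a fixed empirical law as in Theorem 2 that has an attracting ghost, and take $N\asymp m^2$. The best successful power schedule has last-iterate squared error of order $m^{-3/2}$, whereas the analysis without clipping gives $m^{-2}$. Averaging restores $m^{-2}$, with a constant proportional to $h^2$ for any $h>0$.

Finally, we allow any law. A nonzero residual can make a ghost strictly stable, so that every power schedule fails (Theorem 5(c)). Logarithmic decay still works.

**Theorem 4.** *Consider any data law and let $\sigma>0$. There are $\eta_0,K_0>0$, depending only on $\sigma$ and $(p_j,A_j,C_j)_j$, with the following property. If $\beta_i=\eta/\log(i+1)$ with $0<\eta\le\eta_0$, and*

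$$h^2\ge K_0\,\eta^{-1}\nu^2\log(2\bar R/h),$$

*then almost surely projected GPOPE clips and projects only finitely often, and $\|\bar z_N-z^*\|=O(\sqrt{\log N/N})$.*

The required clipping bound thus depends on the radius $\bar R$ only through the square root of a logarithm. Theorems 3 and 4 both rest on Lemma 6 in the appendix. It compares the distance to $z^*$ with a Gaussian random walk in a higher dimension, whatever the ghosts look like.

## 7 Case Study

We adapt the two-state example of Tsitsiklis and Van Roy [1996]. The states have features $1$ and $2$, episodes start in state 1, and $\gamma=1$. The action *quit* ends the episode with reward $0$. The action *go* moves from state 1 to state 2 with reward $-\varrho$, and from state 2 it ends the episode with reward $\varrho\ge0$. The target policy always goes. The behavior policy goes with probability $1/2$ in state 1 and probability $p$ in state 2.

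| Trajectory | $p_j$ | $A_j$ | $b_j$ | $C_j$ |
|---|---|---|---|---|
| quit | $1/2$ | $0$ | $0$ | $1$ |
| go, quit | $(1-p)/2$ | $-1$ | $-\varrho$ | $5/2$ |
| go, go | $p/2$ | $2/p-1$ | $\varrho(1/p-1)$ | $5/2$ |

Here $A=1/2$ and $\theta^*=0$. For $p=1/3$,

$$\psi(u)=\tfrac16\operatorname{clip}_1(5u)-\tfrac13\operatorname{clip}_1(u).$$

This law is confining, with $G(u)=-u$. Its ghosts are $\pm1/2$, and both are regular.

**Theorem 5.** *In this example, let $h,\eta,\sigma>0$ be arbitrary and use a power schedule.*

*(a) Let $p=1/3$ and $\varrho=0$. GPOPE succeeds if and only if $\alpha\le3/4$. If $\alpha>3/4$, then from each starting point $(\theta,0)$ with $\theta>h/2$, the probability that $\theta_i\to h/2$ tends to one as $i_0\to\infty$.*

*(b) Let $p=1/2$, $\varrho=0$ and $\alpha>1/2$. With positive probability, $\theta_i\ge h$ for all large $i$.*

*(c) Let $p=1/3$ and $\varrho>0$. For every $\alpha\in(0,1]$, $\theta_i\to h/2+\varrho$ with positive probability.*

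*Parts (b) and (c) hold from every starting point, and also for projected GPOPE with $\bar R\ge3h+\varrho$.*

The ghosts in (a) are attracting. To obtain one in dimension $n$, add for each further coordinate a one-step episode with $\rho_0=1$ whose feature is that coordinate vector. This appends positive multiples of $\left(\begin{smallmatrix}0&-1\\1&1\end{smallmatrix}\right)$ to the Jacobian. By the implicit function theorem, attracting ghosts persist under small changes of $(p_j,A_j,C_j)_j$.

## 8 Discussion and Conclusion

Clipping removes the guarantee that GTD2 converges to its solution off-policy. The privacy noise restores it if the step sizes decay slowly enough. The results support running GPOPE with slowly decaying steps and averaged iterates, and choosing $h$ from the residual rather than from the initial error.

Our results are asymptotic for a fixed data law, and their constants depend on its matrices. We have not bounded the time needed to pass the ghosts, which may be long when $h$ is small. We have also not determined what happens in Theorem 2 when $\sigma=0$ and $\alpha\le2/3$.

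# Appendix

## A Normalization and Basic Tools

Dividing the rewards, the iterates and $\bar R$ by $h$ replaces $\nu$ by $\nu/h$. We therefore assume $h=1$ throughout. The positive constants $c,K$ may change from line to line.

Write $\xi=z-z^*=(u,w)$. Let $g_j(\xi)=\chi_j(\xi)\,(Q_j\xi-(0,e_j))$ be the clipped gradient, where $\chi_j\in(0,1]$ is the clipping factor. Let $F=\sum_jp_jg_j$, with blocks $(F_u,F_w)$. These maps are Lipschitz and have norm at most one. The recursion is

$$\xi_{i+1}=\xi_i-\beta_i\big(g_{j_i}(\xi_i)+\sigma\zeta_i\big)=\xi_i-\beta_i\big(F(\xi_i)+\Delta_i\big).$$

Given the history $\mathcal F_i$ before step $i$, the noise $\Delta_i$ is centered and sub-Gaussian with variance proxy $1+\sigma^2$.

Since $|w^\top e_j|\le\nu\sqrt{w^\top C_jw}$,

$$\xi^\top g_j(\xi)=\chi_j\,(w^\top C_jw-w^\top e_j)\ \ge\ \tfrac12\chi_j\,w^\top C_jw-\tfrac12\nu^2.\tag{2}$$

Put $\mathcal D(\xi)=\sum_jp_j\chi_jw^\top C_jw$. For $\nu\le1$, and with $K$ depending only on $(p_j,A_j,C_j)_j$,

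$$\|w\|^2\le K(1+\|\xi\|)\,\mathcal D(\xi),\qquad \|F(\xi)-(0,\psi(u))\|\le K\big(\sqrt{\mathcal D(\xi)}+\nu\big).\tag{3}$$

The first bound holds because $1/\chi_j\le K(1+\|\xi\|)$. For the second, use

$$\|\operatorname{clip}_1x-\operatorname{clip}_1y\|\le\frac{2\|x-y\|}{\max(1,\|x\|)}$$

with $x=Q_j\xi-(0,e_j)$ and $y=(0,A_ju)$. Here $\|x-y\|\le K(\sqrt{w^\top C_jw}+\nu)$, because $C_jw=0$ implies $A_j^\top w=0$. Then use $\chi_j\le\sqrt{\chi_j}$ and average over $j$.

The next lemma is a lock-in estimate of a standard kind [Borkar, 2002].

**Lemma 3.** *Let $U$ be $C^2$ with bounded Hessian and compact sublevel sets. Let $x>0$ and $\ell_1+x\le\ell_2$, and suppose $\nabla U^\top F\ge c_0>0$ on $\{\ell_1\le U\le\ell_2\}$. There is $\eta_0>0$, depending only on $U,\ell_2,x,c_0,\sigma$, such that the following holds for nonincreasing steps with $\sum\beta_i=\infty$ and $\limsup\beta_i\log i\le\eta_0$.*

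*For large $i$, on $\{U(\xi_i)\le\ell_2-x\}$, with conditional probability at least $1-K/i$ we have $U(\xi_k)\le\ell_2$ for all $k\ge i$ and $U(\xi_k)\le\ell_1+x$ eventually. Consequently, almost surely, if $U(\xi_i)\le\ell_2-x$ infinitely often then $U(\xi_k)\le\ell_1+x$ eventually. The same holds with projection if $\{U\le\ell_2\}$ lies in the projection ball.*

*Proof.* The variables $m_k=-\nabla U(\xi_k)^\top\Delta_k\,\mathbf 1\{U(\xi_k)\le\ell_2\}$ are conditionally sub-Gaussian with some variance proxy $K$. With $\lambda=c_0/(2K\beta_k)$, the process $\exp\big(\lambda\sum_{t=k}^{l-1}\beta_t(m_t-c_0/4)\big)$ is a supermartingale in $l$. Hence, for small $\eta_0$ and large $k$,

$$\Pr\Big(\sup_l\sum_{t=k}^{l-1}\beta_t(m_t-c_0/4)>x/2\ \Big|\ \mathcal F_k\Big)\le e^{-c_0x/(4K\beta_k)}\le k^{-2}.$$

Also $\Pr(\|\zeta_k\|^2>8\log k)\le2^nk^{-2}$. Exclude both events for all $k\ge i$.

Step $k$ then has length at most $\beta_k(1+\sigma\sqrt{8\log k})$. For small $\eta_0$ and large $i$, a step from $\{U\le\ell_2\}$ changes $U$ by at most $x/2$, and its Taylor remainder is at most $c_0\beta_k/4$. So if $\ell_1\le U(\xi_t)\le\ell_2$ for $k\le t<l$, then

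$$U(\xi_l)\le U(\xi_k)+\frac x2-\frac{c_0}2\sum_{t=k}^{l-1}\beta_t .$$

A maximal stretch of times with $U\ge\ell_1$ starts either at time $i$, with $U\le\ell_2-x$, or later, with $U\le\ell_1+x/2$. By the display, it never exceeds $\ell_2$ and it ends. Stretches of the second kind never exceed $\ell_1+x$.

The almost sure statement follows from Lévy's zero-one law. The projected and unprojected runs from $\xi_i$ agree while the latter stays in the ball. ∎

Let $V(\xi)=\xi^\top P\xi$, where $P\succ0$ and $Q^\top P+PQ$ is a positive multiple of the identity. Scale $P$ and choose $\nu_0>0$ so that $\{V\le4\}$ lies in the open unit ball and no gradient is clipped on it when $\nu\le\nu_0$. On this set $F(\xi)=Q\xi$ and $\nabla V^\top F\ge cV$. Fix $r_0\in(0,1]$ with $\{\|\xi\|\le r_0\}\subset\{V\le3\}$.

Apply Lemma 3 with $\ell_2=4$ and $\ell_1=x\downarrow0$. For power schedules and $\nu\le\nu_0$, with or without projection, we obtain almost surely

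$$\|\xi_i\|\le r_0\text{ infinitely often}\quad\Longrightarrow\quad\xi_i\to0.\tag{4}$$

## B Proofs in Stability Analysis

### B.1 Proof of Lemma 1

Let $\|u\|=1$ and $v_t=\phi_t^\top u$. In cases (i) and (ii), take $G(u)=u$. In case (i), $\tau u^\top A_ju=\sum_t\rho_tv_t^2$. In case (ii), $v_\tau=0$ gives

$$\tau u^\top A_ju=(1-\gamma)\sum_tv_t^2+\frac\gamma2v_0^2+\frac\gamma2\sum_t(v_t-v_{t+1})^2 .$$

In case (iii), take $G(u)_s=\operatorname{sign}(u_s)(|u_s|-\gamma\|u\|_\infty)_+$. Then $G(u)\neq0$ and $\tau G(u)^\top A_ju\ge\sum_t\rho_tG(u)_{S_t}^2$.

In every case $G(u)^\top A_ju\ge0$. Equality forces $\rho_t\phi_t^\top G(u)=0$ for all $t$, and hence $G(u)^\top A_j=0$. Since $A$ is invertible, equality cannot hold for all $j$. By compactness, $G(u)^\top Au\ge c$ on the sphere. Therefore, for all $r>0$,

$$G(u)^\top\psi(ru)\ge \frac{cr}{\max(1,\,r\max_j\|A_j\|)}.$$

This proves both claims. ∎

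### B.2 Proof of Lemma 2

We use parametric transversality [Guillemin and Pollack, 1974]: if $0$ is a regular value of a smooth map of the parameters and $u$ jointly, then it is a regular value of the map of $u$ alone for almost all parameters.

The conclusions are unchanged by scaling $p$, so let the $p_j$ range over $(0,\infty)$ and the $A_j$ over invertible matrices. For a set $S$ of indices and $u\neq0$, put

$$\psi_S(u)=\sum_{j\in S}p_j\frac{A_ju}{\|A_ju\|}+\sum_{j\notin S}p_jA_ju .$$

For fixed $u$ and $j$, the linear map $A_j\mapsto v=A_ju$ is onto. Both $(p_j,v)\mapsto(p_jv/\|v\|,\|v\|)$ and $(p_j,v)\mapsto(p_jv,\|v\|)$ are local diffeomorphisms. So $(\psi_S(u),\|A_ju\|-1)$ is a submersion in the parameters.

For almost all parameters, it follows that for every $S$ and $j$:

- every zero of $\psi_S$ has an invertible Jacobian;
- no zero of $\psi_S$ has $\|A_ju\|=1$, since this imposes $n+1$ equations on $n$ unknowns;
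- $\psi_S$ has no zero on the unit sphere, which has dimension $n-1$.

A ghost is a zero of $\psi_S$ for $S=\{j:\|A_ju\|>1\}$, so the first two properties make it regular. When $S$ contains all indices, $\psi(u)=\psi_S(u/\|u\|)$ for large $u$. The third property then shows that the law is confining, with $G=\psi_S$. ∎

### B.3 Proof of Theorem 1

Let $r_1=r_*+\kappa/3$ and $r_2=r_*+2\kappa/3$.

**The cross term.** There are $\mu>0$ and a smooth map $\Gamma:\mathbb R^{2n}\to\mathbb R^n$, homogeneous of degree zero outside a ball, such that

$$\Gamma(u,0)^\top\psi(u)\ge\mu\qquad\text{whenever }\|u\|\ge r_1 .$$

To construct it, extend $G$ continuously to the unit sphere of $\mathbb R^{2n}$ and approximate it uniformly by a smooth map $\tilde G$. Since $\|\psi\|\le1$, the map $\tilde G(\xi/\|\xi\|)$ satisfies the inequality for $\|u\|\ge r_3$, for some $r_3>r_1$. On the compact set $r_1\le\|u\|\le2r_3$, the map $\psi$ has no zero, so a smooth uniform approximation of $\psi(u)$ satisfies it there. Interpolate between the two with a smooth cutoff on $r_3\le\|\xi\|\le2r_3$.

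Let $W(\xi)=w^\top\Gamma(\xi)$. By homogeneity, its gradient is bounded and its Hessian has norm at most $K/(1+\|\xi\|)$. Hence

$$\|\nabla W(\xi)-(0,\Gamma(u,0))\|\le K\|w\|/(1+\|u\|).$$

**The drift.** Set $U=\frac12\|\xi\|^2+\epsilon W$. Let $\|\xi\|\ge r_2$ and let $d>0$ be small.

If $\mathcal D(\xi)\le d$, then (3) gives $\|w\|\le K\sqrt d\,\|\xi\|$, so $\|u\|\ge\max(r_1,\|\xi\|/2)$. Using (3) again, $\nabla W^\top F\ge\mu-K(\sqrt d+\nu)\ge\mu/2$ for small $d$ and $\nu$. By (2),

$$\nabla U^\top F\ge\tfrac12(\epsilon\mu-\nu^2).$$

If $\mathcal D(\xi)>d$, then (2) gives $\nabla U^\top F\ge\frac12(d-\nu^2)-K\epsilon$.

Choose first $d$, then $\epsilon$, and then the bound $1/K_0$ on $\nu$. This gives $\nabla U^\top F\ge c_0>0$ on $\{\|\xi\|\ge r_2\}$. Since $|W|\le K\|\xi\|$, we may also take $\epsilon$ so small that, for some $\ell$ and $x>0$,

$$\{\|\xi\|\le r_2\}\subset\{U<\ell\},\qquad\{U\le\ell+x\}\subset\{\|\xi\|\le r_*+\kappa\}.$$

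**Conclusion.** The Hessian of $U$ is bounded. So for large $i$, on $\{U(\xi_i)\ge\ell\}$,

$$\mathbf E[U(\xi_{i+1})\mid\mathcal F_i]\le U(\xi_i)-c_0\beta_i/2 .$$

As $U$ is bounded below and $\sum\beta_i=\infty$, the iterates visit $\{U<\ell\}$ infinitely often. Lemma 3 with $\ell_1=\ell$ and $\ell_2=\ell+x$ gives the bound. If there is no ghost, take $\kappa<r_0$ and $1/K_0\le\nu_0$, and use (4). ∎

## C Proofs in Utility Analysis

### C.1 Proof of Theorem 2

**Lemma 4.** *Under the hypotheses of Theorem 2, for any $\sigma\ge0$, $\xi_i$ converges almost surely to a point $(u,0)$ with $\psi(u)=0$.*

*Proof.* We have

$$\mathbf E[\|\xi_{i+1}\|^2\mid\mathcal F_i]\le\|\xi_i\|^2-2\beta_i\mathcal D(\xi_i)+K\beta_i^2,$$

and $\sum\beta_i^2<\infty$. By supermartingale convergence and (3), almost surely the iterates are bounded and $\sum\beta_i\|w_i\|^2<\infty$. The martingale $\sum\beta_i\Delta_i$ also converges.

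Let $\xi'=(u',w')$ be a limit point along a subsequence. Restart the iterates along that subsequence and give step $i$ the duration $\beta_i$. By Gronwall's inequality, they converge uniformly on $[0,1]$ to the solution of $\dot\xi=-F(\xi)$ from $\xi'$. This solution has $\int_0^1\|w(t)\|^2dt=0$. Hence $w'=0$ and $\psi(u')=-\dot w(0)=0$.

The zeros of $\psi$ are isolated, including the origin, near which $\psi(u)=Au$. Since $\xi_{i+1}-\xi_i\to0$, the sequence converges. ∎

**Part (a).** There are at most countably many ghosts. Fix one, $\xi_0=(u_0,0)$. It suffices to show that $\mathcal E=\{\xi_k\to\xi_0\}$ has probability zero.

*Reduction to a scalar process.* Put $J=\psi'(u_0)$, $y=u-u_0$ and

$$X(\xi)=\tfrac12(\|\xi\|^2-\|\xi_0\|^2)+\epsilon\,w^\top Jy .$$

Then $X(\xi_0)=0$ and $\nabla X(\xi_0)=\xi_0$. Near $\xi_0$ we have $F_u=O(\|w\|)$ and $F_w=Jy+O(\|y\|^2+\|w\|)$. Since $J$ is invertible,

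$$\nabla X^\top F\ge c\|w\|^2+\epsilon\big(c\|y\|^2-K\|y\|^3-K\|y\|\|w\|-K\|w\|^2\big).$$

For small $\epsilon$ there is thus a neighborhood $\mathcal U$ of $\xi_0$ on which $\nabla X^\top F\ge c\|\xi-\xi_0\|^2\ge c_1X^2$.

Write $X_l=X(\xi_l)$ and, for $l\ge i$, decompose $X_l=Y_l+Z_{i,l}+E_{i,l}$, where

$$Y_l=X_i-\sum_{k=i}^{l-1}\beta_k(\nabla X^\top F)(\xi_k),\qquad Z_{i,l}=-\sigma\sum_{k=i}^{l-1}\beta_k\xi_0^\top\zeta_k .$$

Let $s_i^2=\sum_{k\ge i}\beta_k^2\asymp i^{1-2\alpha}$ and $T_i=\sum_{k=i}^{2i-1}\beta_k\asymp i^{1-\alpha}$. The hypothesis $\alpha\le3/4$ says that $1/T_i\le Ks_i$.

*The remainder is negligible.* The term $E_{i,l}$ has two parts. One is a sum of Taylor remainders, whose absolute values have total expectation at most $Ks_i^2$. The other is a martingale with increments

$$-\beta_k\Big[(\nabla X(\xi_k)-\xi_0)^\top\Delta_k+\xi_0^\top\big(g_{j_k}(\xi_k)-F(\xi_k)\big)\Big].$$

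By (2), $\xi_0^\top g_j(\xi_0)=0$ for every $j$. So these increments have conditional variance at most $K\beta_k^2\|\xi_k-\xi_0\|^2$.

Stop the martingale at the first $k\ge i$ with $\|\xi_k-\xi_0\|>r$. The inequalities of Kolmogorov and Markov give

$$\Pr\big(\mathcal E,\ \sup_l|E_{i,l}|>s_i\big)\le o(1)+Kr^2+Ks_i .$$

Since $r$ is arbitrary, this probability tends to zero.

*A Gaussian event forces escape.* Let $L=2\sigma\|\xi_0\|$ and, for a constant $L'$ chosen below,

$$\mathcal G_i=\Big\{\max_{i\le l\le2i}|Z_{i,l}|\le Ls_i\Big\}\cap\{Z_{2i,\infty}\le-L's_i\}.$$

These two events are independent. The first has probability at least $3/4$, and $Z_{2i,\infty}$ is Gaussian with variance of order $s_i^2$. So $\liminf\Pr(\mathcal G_i)>0$.

Suppose that $\mathcal E$ and $\mathcal G_i$ occur, that $\sup_l|E_{i,l}|\le s_i$, and that $\xi_l\in\mathcal U$ for all $l\ge i$. Then $Y_{l+1}\le Y_l-c_1\beta_lX_l^2$.

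If $Y_{2i}\ge2(L+1)s_i$, then $X_l\ge Y_l/2$ for $i\le l<2i$. This gives $1/Y_{l+1}-1/Y_l\ge c_1\beta_l/4$, and so $Y_{2i}\le4/(c_1T_i)$. In either case $Y_{2i}\le L_1s_i$, with $L_1$ independent of $L'$. Taking $L'=L_1+L+2$ yields the contradiction

$$0=\lim_lX_l\le(L_1+L-L'+1)s_i<0 .$$

Hence $\Pr(\mathcal E\cap\mathcal G_i)\to0$. On the other hand, $\mathcal G_i$ is independent of $\mathcal F_i$, so

$$|\Pr(\mathcal E\cap\mathcal G_i)-\Pr(\mathcal E)\Pr(\mathcal G_i)|\le\mathbf E\big|\mathbf 1_{\mathcal E}-\Pr(\mathcal E\mid\mathcal F_i)\big|\to0 .$$

Therefore $\Pr(\mathcal E)=0$. ∎

**Parts (b) and (c).** Let $\xi_0$ be an attracting ghost and $M=F'(\xi_0)$. Let $\Pi$ be the orthogonal projection onto $\xi_0^\perp$, and put

$$x=\tfrac12(\|\xi\|^2-\|\xi_0\|^2),\qquad v=\Pi\xi .$$

By (1), $M$ maps into $\xi_0^\perp$, and its eigenvalues on that space have positive real part. So there are an inner-product norm $|\cdot|$ on $\xi_0^\perp$ and $\lambda>0$ such that $|(I-\beta M)v|\le(1-\lambda\beta)|v|$ for all small $\beta>0$.

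**Lemma 5.** *Under the hypotheses of Theorem 2, suppose that $\alpha>3/4$, or that $\sigma=0$ and $\alpha>2/3$. For every sufficiently large $L$ there is $\bar x>0$ such that, uniformly over $\xi$ in compact subsets of*

$$\mathcal O=\{\xi:\ \xi^\top\xi_0>0,\ \ 0<x<\bar x,\ \ |v|<Lx\},$$

*the run started from $\xi_i=\xi$ converges to $\xi_0$ with probability tending to one as $i\to\infty$.*

The set $\mathcal O$ is open and nonempty, so this gives (c). It also gives (b), because for $\sigma>0$ every $\xi_i$ with $i>i_0$ has an everywhere positive density.

*Proof.* When $\xi^\top\xi_0>0$, we have $\|\xi-\xi_0-v\|\le K(|x|+|v|^2)$. Also $\|w\|\le\|v\|$. Fix a closed ball $\mathcal U$ about $\xi_0$, of radius at most $\|\xi_0\|/2$, on which $F$ is smooth and has no other zero. On $\mathcal U$,

$$|\Pi F(\xi)-Mv|\le K_1(|x|+|v|^2),\qquad0\le\xi^\top g_j(\xi)\le K_1|v|^2.\tag{5}$$

*Removing the noise.* The radial coordinate satisfies $x_{k+1}=x_k-\beta_k\xi_k^\top g_{j_k}(\xi_k)+\omega_k$, where

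$$\omega_k=-\sigma\beta_k\xi_k^\top\zeta_k+\tfrac12\beta_k^2\|g_{j_k}(\xi_k)+\sigma\zeta_k\|^2 .$$

Define

$$a_k=\sum_{l\ge k}\omega_l\mathbf 1\{\xi_l\in\mathcal U\},\qquad f_i=0,\qquad f_{k+1}=(I-\beta_kM)f_k-\beta_k\Pi\Delta_k .$$

The following bounds hold uniformly in the starting point.

- The martingale part of $a_k$ is sub-Gaussian with variance proxy $K\sigma^2k^{1-2\alpha}$.
- The rest of $a_k$ is at most $Kk^{1-2\alpha}\log k$, provided $\|\zeta_l\|^2\le8\log l$ for all $l\ge i$.
- The vector $f_k$ is sub-Gaussian, with a variance proxy satisfying $\Sigma_{k+1}\le(1-\lambda\beta_k)\Sigma_k+K\beta_k^2$. By induction, $\Sigma_k\le Kk^{-\alpha}$ if $\alpha<1$, and $\Sigma_k\le Kk^{-\min(1,\lambda\eta/2)}$ if $\alpha=1$.

Now $1-\alpha<\alpha-\frac12$ when $\alpha>3/4$, and $1-\alpha<\min(2\alpha-1,\alpha/2)$ when $\alpha>2/3$. A union bound therefore gives an exponent $q>1-\alpha$ such that, with probability tending to one,

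$$|a_k|+|f_k|+\|\xi_{k+1}-\xi_k\|\le k^{-q}\qquad\text{for all }k\ge i .$$

Work on this event, and set $Y_k=x_k+a_k$ and $\tilde v_k=v_k-f_k$. While $\xi_k\in\mathcal U$,

$$Y_{k+1}=Y_k-\beta_k\xi_k^\top g_{j_k}(\xi_k),\qquad\tilde v_{k+1}=(I-\beta_kM)\tilde v_k-\beta_k\big(\Pi F(\xi_k)-Mv_k\big).$$

*An invariant cone.* Let $L\ge6K_1/\lambda$ and $K_2=K_1(L+1)^2$. Choose $\bar x$ so that $(L+1)^2\bar x\le1$ and $K_2\bar x\le\lambda/2$. Also take it small enough that $\xi^\top\xi_0>0$, $|x|\le2\bar x$ and $|v|\le(L+1)\bar x$ together imply $\xi\in\mathcal U$. We prove by induction that

$$\xi_k^\top\xi_0>0,\qquad k^{-q}\le Y_k\le\bar x,\qquad|\tilde v_k|\le LY_k .$$

This holds at $k=i$ for large $i$, uniformly on compact subsets of $\mathcal O$.

Suppose it holds up to time $k$. Then $|x_k|\le2Y_k$ and $|v_k|\le(L+1)Y_k$, so $\xi_k\in\mathcal U$. The next step is short, so $\xi_{k+1}^\top\xi_0>0$. By (5),

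$$Y_k\ge Y_{k+1}\ge(1-K_2\beta_kY_k)Y_k\ge(1-\lambda\beta_k/2)Y_k,$$

$$|\tilde v_{k+1}|\le(1-\lambda\beta_k)LY_k+3K_1\beta_kY_k\le LY_{k+1}.$$

The first line also gives $1/Y_{k+1}\le1/Y_k+2K_2\beta_k$. Since $q>1-\alpha$, for large $i$ we get

$$1/Y_{k+1}\le1/Y_i+2K_2\sum_{l\le k}\beta_l\le(k+1)^q .$$

This completes the induction. The iterates never leave $\mathcal U$, so they converge to $\xi_0$ by Lemma 4. ∎

### C.2 Proofs of Theorems 3 and 4

**Lemma 6.** *Consider any law, with or without projection, with $\sigma>0$ and nonincreasing steps. Let $r\ge1$ and $i<l$, and suppose*

$$d\ge n+\frac{1+\nu^2/\beta_l}{2\sigma^2},\qquad\frac{r^2}d\le2\sigma^2\sum_{k=i}^{l-1}\beta_k^2\le\frac{2r^2}d .$$

*Then on $\{\|\xi_i\|\le r\}$ we have $\Pr(\|\xi_l\|\le r_0\mid\mathcal F_i)\ge e^{-\Lambda d}$, where $\Lambda=2\log(6er^2/r_0^2)$.*

*Proof.* Put $v_l=r_0^2/(\Lambda d)$ and $v_k=v_{k+1}+2\sigma^2\beta_k^2$ for $i\le k<l$. By (2), the point $y=\xi_k-\beta_kg_{j_k}(\xi_k)$ satisfies

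$$\|y\|^2\le\|\xi_k\|^2+\beta_k\nu^2+\beta_k^2\le\|\xi_k\|^2+(d-n)(v_k-v_{k+1}).$$

Gaussian integration in $\mathbb R^{2n}$ gives

$$\mathbf E_\zeta\,e^{-\|y-\sigma\beta_k\zeta\|^2/v_{k+1}}=(v_{k+1}/v_k)^n\,e^{-\|y\|^2/v_k}.$$

Projection does not increase $\|\xi\|$, and $e^{-(1-t)}\ge t$. Therefore

$$\mathbf E\big[e^{-\|\xi_{k+1}\|^2/v_{k+1}}\mid\mathcal F_k\big]\ge(v_{k+1}/v_k)^d\,e^{-\|\xi_k\|^2/v_k}.$$

Iterate this bound, and use $r^2/d\le v_i\le3r^2/d$:

$$\Pr(\|\xi_l\|\le r_0\mid\mathcal F_i)\ge\Big(\frac{v_l}{v_i}\Big)^de^{-r^2/v_i}-e^{-r_0^2/v_l}\ge\Big(\frac{r_0^2}{3e\Lambda r^2}\Big)^d-e^{-\Lambda d}.$$

The last base equals $2e^{-\Lambda/2}/\Lambda$, which is at least $2e^{-\Lambda}$. Since $d\ge1$, the claim follows. ∎

**Proof of Theorem 3.** Take $d=n+1/(2\sigma^2)$ and fix an integer $r\ge1$. Since $\beta_i\to0$ and $\sum\beta_i^2=\infty$, a suitable $l$ exists for every large $i$. By Lemma 6 and Lévy's zero-one law, almost surely, if $\|\xi_i\|\le r$ infinitely often then $\|\xi_i\|\le r_0$ infinitely often. In that case $\xi_i\to0$ by (4).

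This proves the dichotomy. Divergence is excluded by Theorem 1 for confining laws, and by the projection for projected GPOPE. ∎

**Proof of Theorem 4.** After the first step, $\|\xi_i\|\le r:=2\bar R$. For large $N$, apply Lemma 6 within $[N,2N]$, with

$$d=n+\frac{1+\nu^2\log(2N+1)/\eta}{2\sigma^2}.$$

On this interval $\beta_k^2\asymp(\log N)^{-2}=o(1/d)$. So it contains at least $cN/\log^2N$ consecutive blocks of the kind required by the lemma.

Since $\bar R\ge1$, we have $\Lambda\le K\log(2\bar R)$ with $K$ depending only on $r_0$. For large $K_0$, the hypothesis gives $\Lambda\nu^2/(2\sigma^2\eta)\le1/2$, and hence $e^{-\Lambda d}\ge cN^{-1/2}$. The probability that no block ends in $\{\|\xi\|\le r_0\}$ is thus at most $\exp(-c\sqrt N/\log^2N)$. So this ball is visited infinitely often, almost surely.

Take $\eta_0\le1$ from Lemma 3, applied with $U=V$, $\ell_1=x=1$ and $\ell_2=4$. For large $K_0$ the hypothesis also gives $\nu\le\nu_0$. Hence $V(\xi_k)\le2$ eventually, and from then on nothing is clipped or projected.

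At those times $Q\xi_k=(\xi_k-\xi_{k+1})/\beta_k-\Delta_k$. Summation by parts gives, with a random but bounded last term,

$$Q\sum_{k\le N}\xi_k=-\sum_{k\le N}\Delta_k-\frac{\xi_{N+1}}{\beta_N}+\sum_{i_0<k\le N}\Big(\frac1{\beta_k}-\frac1{\beta_{k-1}}\Big)\xi_k+O(1).\tag{6}$$

The first term on the right is $O(\sqrt{N\log N})$ almost surely, by sub-Gaussianity and the Borel–Cantelli lemma. The next two are $O(\log N)$, because the iterates are bounded. ∎

### C.3 Proof of Corollary 1

*Upper bound.* Let $H_{i,k}$ be the event that $V(\xi_t)\le4$ for $i\le t\le k$. Success implies $\Pr(H_{i,\infty})\to1$. For large $i$,

$$\mathbf E[V(\xi_{k+1})\mathbf 1_{H_{i,k+1}}]\le(1-c\beta_k)\,\mathbf E[V(\xi_k)\mathbf 1_{H_{i,k}}]+K\beta_k^2 .$$

Since $\alpha<1$, induction gives $\mathbf E[\|\xi_k\|^2\mathbf 1_{H_{i,\infty}}]\le K_i\beta_k$. Hence $\|\xi_N\|^2=O_P(\beta_N)$.

*Averaging.* The same estimate shows that the second and third terms on the right of (6) are $O_P(N^{\alpha/2})=o_P(\sqrt N)$. The martingale differences $\Delta_k-\sigma\zeta_k$ have norm at most $K\min(1,\|\xi_k\|)$, which tends to zero. Their sum is therefore $o_P(\sqrt N)$ as well. Only $\sigma\sum_k\zeta_k$ remains, and this gives the Gaussian limit.

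*Lower bound.* Let $k=N-\lceil1/\beta_N\rceil$. With probability tending to one, $\xi_N$ equals the result of running the unclipped, unprojected recursion from $\xi_k$. Given $\xi_k$ and the indices $j_t$, that result is Gaussian.

Because $\sum_{t=k}^N\beta_t=O(1)$, the products of the matrices $I-\beta_tQ_{j_t}$ over this window have singular values bounded below. So the covariance is at least $c\beta_NI$. It follows that $\limsup_N\Pr(\|u_N\|^2\le s\beta_N)\le K\sqrt s$ for every $s>0$. ∎

## D Proof of Theorem 5

First let $p=1/3$ and $\xi_0=(\frac12+\varrho,0)$. The three gradients at $\xi_0$ are $(0,0)$, $(0,-\frac12)$ and $(0,\frac52+3\varrho)$. Only the last is clipped, so $F(\xi_0)=(0,-\frac16+\frac16)=0$. The map $F$ is smooth near $\xi_0$, with

$$F'(\xi_0)=\begin{pmatrix}0&\dfrac{2\varrho}{5+6\varrho}\\[6pt]-\dfrac13&\dfrac43\end{pmatrix}.\tag{7}$$

**Part (a).** For $\varrho=0$, the eigenvalues of (7) are $0$ and $4/3$, so the ghost is attracting. Theorems 2 and 3 give the first claim.

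For the second claim, we show that the flow $\dot\xi=-F(\xi)$ preserves the cone $\mathcal C=\{0\le w\le u-\frac12\}$. On the edge $w=0$, $u>\frac12$, we have $\dot w=-\psi(u)>0$.

On the edge $u=w+\frac12$, $w>0$, the gradients are $(0,w)$, $(w,-u+\frac52w)$ and $(-5w,5u+\frac52w)$. After clipping, the second coordinate minus the first equals $\min(w,1)$ for the first gradient, equals $\chi_j(w-1)/2\ge-\frac12$ for the second, and is at least $1$ for the third. Therefore

$$\frac d{dt}(u-w)=F_w-F_u\ge\tfrac12\min(w,1)-\tfrac16+\tfrac16>0 .$$

The vertex $\xi_0$ is an equilibrium and is not reached in finite time. So the flow from $(u,0)$ with $u>\frac12$ stays in $\mathcal C\setminus\{\xi_0\}$. Since $\frac d{dt}\|\xi\|^2=-2\mathcal D$, LaSalle's principle shows that it converges to the only equilibrium in $\mathcal C$, which is $\xi_0$.

In the notation of Lemma 5 we may take $|v|=|w|$. On $\mathcal C\setminus\{\xi_0\}$ we have $x>0$ and $w\le2x$. So for $L>2$, the flow lies in $\mathcal O$ at some finite time.

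As $i_0\to\infty$, we have $\sup_l\|\sum_{k=i_0}^l\beta_k\Delta_k\|\to0$ in probability. By Gronwall's inequality, the iterate at the corresponding index lies in a fixed compact subset of $\mathcal O$ with probability tending to one. Lemma 5 completes the proof.

**Part (b).** Now let $p=1/2$ and $\xi_0=(2,0)$. Near $\xi_0$, both two-step trajectories are clipped. Their gradients have second coordinates $\mp1+O(w^2)$ and equal probabilities. Hence $F_w=w/2+O(w^2)$ and $uF_u=\mathcal D-wF_w=O(w^2)$. On a ball of some radius $r\le1$ about $\xi_0$, it follows that

$$(\xi-\xi_0)^\top F(\xi)=\tfrac12w^2+O\big(w^2\|\xi-\xi_0\|\big)\ge0 .$$

So $\|\xi_k-\xi_0\|^2+K\sum_{l\ge k}\beta_l^2$, stopped on leaving this ball, is a nonnegative supermartingale. Starting from $\|\xi_i-\xi_0\|\le r/2$, the probability of ever leaving is at most $\frac14+Kr^{-2}\sum_{l\ge i}\beta_l^2$. This is less than one for large $i$, and the starting event has positive probability.

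**Part (c).** Return to $\xi_0=(\frac12+\varrho,0)$. For $\varrho>0$, the matrix (7) has positive trace and determinant. So there are a positive definite quadratic form $U$ in $\xi-\xi_0$ and a level $\ell>0$ with $\nabla U^\top F>0$ on $\{0<U\le4\ell\}$.

For large $i$, the event $U(\xi_i)\le\ell$ has positive probability. By Lemma 3 with $\ell_1=x=\ell$ and $\ell_2=2\ell$, the iterates then stay in $\{U\le2\ell\}$ forever with positive probability. On that event, Lemma 3 with $\ell_2=4\ell$ and $\ell_1=x\downarrow0$ gives $\xi_k\to\xi_0$.

In (b) and (c), the trapping region can be taken inside the projection ball. The projected run reaches it with positive probability and agrees with the unprojected run while trapped. ∎
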